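\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\stage}[1]{\par\medskip\noindent\textbf{\textit{#1}}}

\begin{document}

\title{On the Complexity of Choosing and Counting Representations of Coxian Phase-Type Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-redundant Coxian distribution of order $n$ may have up to $n!$ Coxian representations of that order, each with its own interpretation. Rizk, Burke and Walsh find them by testing every ordering of the phases. We study how far this can be improved when the parameters are rational numbers written in binary. The representations can be listed with $O(n)$ arithmetic operations each and counted with $O(n2^n)$ in total. However, counting them is \#P-complete, and it is NP-complete to decide whether one of them has its longest stay in a prescribed phase. Under the exponential time hypothesis, both tasks need time exponential in $n$. Unless $\mathrm{P}=\mathrm{NP}$, the number of representations cannot even be approximated in polynomial time within a factor $2^{n^{1-\varepsilon}}$, for any fixed $\varepsilon>0$.
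\end{abstract}

\section{Introduction}

A Coxian phase-type distribution of order $n$ (an $n$-CPH distribution) is the law of the time taken to leave a chain of $n$ phases. The chain is entered at its first phase, and each phase leads either to the next one or to absorption. In healthcare applications the phases are read as stages of care, and the mean length of stay (LoS) in each is a quantity of direct interest. Observed durations do not, in general, determine the order of these stages, since different Coxian generators can share one density.

\cite{rizk2019} argued that the analyst should therefore see all the equivalent representations, so that expert knowledge can be used to choose among them. For a non-redundant distribution, meaning one whose Laplace transform has degree $n$, they showed that every representation of order $n$ has the same LoS values and is determined by the order in which these occur. Only some orderings are feasible, because the others require negative rates. Their algorithm solves a system of moment equations for each of the $n!$ orderings, and they point out its cost for large $n$.

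Earlier work deals mainly with one distinguished ordering. \cite{cumani1982} proved that the ordering by increasing LoS is always feasible, and \cite{he2006,he2008} gave algorithms for computing bidiagonal and minimal ordered Coxian representations. \cite{lindqvist2023} reviews the canonical forms and studies identifiability with competing risks. The closest hardness results that we know of concern the existence of a small non-negative model. \cite{kiefer2014} showed that minimising a probabilistic automaton is NP-hard. \cite{liu2026} showed that deciding whether a transfer function has a positive realisation of a given order is complete for the existential theory of the reals, even when that order is its degree. In those problems the transition structure is unknown, and it is already hard to find one solution. Here the structure is a fixed chain, one solution is given, and any proposed ordering is easy to check. We are not aware of an earlier complexity lower bound in this setting.

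The purpose of this paper is to establish the limits of any method for exploring the equivalent representations of a non-redundant $n$-CPH distribution. Listing turns out to be as cheap as the length of the list allows, but the list may be very long. One would like to know its length, to sample from it, or to ask whether it contains a model that agrees with an expert's opinion, without producing all of it. For rational parameters written in binary, we prove the following.
\begin{itemize}
\item It is NP-complete to decide whether some representation has its longest stay in phase $k$, although for distinct LoS values the same question about the shortest stay takes polynomial time. Counting the representations is \#P-complete.
\item For both hard problems the factor $n!$ can be replaced by $2^n$. Under the exponential time hypothesis it cannot be replaced by $2^{o(n)}$.
\item For every fixed $\varepsilon>0$, it is NP-hard to approximate the number of representations within a factor $2^{n^{1-\varepsilon}}$. Since the number lies between $1$ and $n!\le 2^{n\log_2 n}$, the exponent $1-\varepsilon$ cannot be raised above $1$. Approximately uniform sampling in polynomial time is impossible unless $\mathrm{NP}=\mathrm{RP}$.
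\end{itemize}
All the lower bounds hold for distributions with distinct LoS values and positive absorbing rates.

Section 2 describes the model and the computational setting. Section 3 characterises the feasible orderings and derives the upper bounds. Section 4 contains the constructions which give the lower bounds, and Section 5 discusses their scope.

\section{Coxian phase-type distributions}

\subsection{The model}

Phase $k$ leads to phase $k+1$ at rate $\lambda_k$ and to absorption at rate $\mu_k\ge0$, where $\lambda_k>0$ for $k<n$, $\lambda_n=0$ and $\mu_n>0$. We call $r_k=\lambda_k+\mu_k$ the \emph{rate} of phase $k$, so that its LoS is $1/r_k$. The generator $Q$ is upper bidiagonal, with diagonal entries $-r_k$ and superdiagonal entries $\lambda_k$. With $p=(1,0,\dots,0)$ and $q=(\mu_1,\dots,\mu_n)^T$, the density is $f(t)=pe^{Qt}q$ and its Laplace transform is $f^*(s)=p(sI-Q)^{-1}q$.

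Absorption occurs from phase $k$ with probability
\begin{equation}\label{exit}
\pi_k=\frac{\lambda_1\cdots\lambda_{k-1}\mu_k}{r_1\cdots r_k}.
\end{equation}
Conversely, any positive rates and any probability vector $(\pi_k)$ with $\pi_n>0$ arise from an $n$-CPH model, namely the one with
\begin{equation}\label{recover}
\mu_k=\frac{r_k\pi_k}{\pi_k+\dots+\pi_n},\qquad \lambda_k=r_k-\mu_k .
\end{equation}

The model is \emph{non-redundant} if $f^*$, in lowest terms, has a denominator of degree $n$. By a \emph{representation} we mean a Coxian generator of the same order $n$ with the same density, and $N(Q)$ denotes the number of representations, including $Q$. In the non-redundant case the poles of $f^*$ are $-r_1,\dots,-r_n$, with multiplicity, so every representation has the same rates in some order. A permutation $\sigma$ of $[n]=\{1,\dots,n\}$ is \emph{feasible} if some representation has the rates $r_{\sigma(1)},\dots,r_{\sigma(n)}$ in that order. The \emph{prefixes} of $\sigma$ are the sets $A_k=\{\sigma(1),\dots,\sigma(k)\}$ for $0\le k\le n-1$.

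\subsection{Computational setting}

The input is the list of parameters $\lambda_k,\mu_k$, as rational numbers in binary. An estimate $\hat N$ of $N$ is \emph{within a factor} $F$ if $N/F\le\hat N\le FN$.

We use the following standard facts. The problem 3-SAT is NP-complete, and counting its solutions is \#P-complete \citep{valiant1979}. The exponential time hypothesis (ETH) implies that a formula with $v$ variables and $c$ clauses cannot be decided in time $2^{o(v+c)}$ \citep{impagliazzo2001}. The textbook reduction from 3-SAT to Subset Sum \citep[Section 34.5.5]{cormen2009} produces $2v+2c$ positive integers and a positive target, and it preserves the number of solutions. Completeness for \#P refers to polynomial-time Turing reductions.

\section{The feasibility problem}

We begin with a small case of the behaviour that causes the difficulty.

\begin{example}\label{ex1}
Take $(\lambda_1,\lambda_2,\lambda_3)=(6.5,4.6,2.7)$ and $(\mu_1,\dots,\mu_4)=(0.5,0.4,0.3,1)$, so that the rates are $(7,5,3,1)$. Suppose an expert believes that the longest stay occurs in the second phase. Moving it there gives $(7,1,5,3)$, which is not feasible. The belief is nevertheless compatible with the distribution, because $(3,1,7,5)$ is feasible. One has to find the right phases to put in front of the longest stay. These claims are verified in Example \ref{ex2}.
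\end{example}

For a polynomial $P$ and a set $A\subseteq[n]$, define
\[
L(P)=pP(Q)q,\qquad P_A(z)=\prod_{i\in A}(z+r_i),\qquad D(A)=L(P_A).
\]
The linear functional $L$ depends only on the density, since $L(z^j)=f^{(j)}(0)$. By linearity, for $i,j\notin A$,
\begin{equation}\label{exchange}
D(A\cup\{j\})=D(A\cup\{i\})+(r_j-r_i)D(A).
\end{equation}

\begin{theorem}\label{criterion}
Let $Q$ be an $n$-CPH generator.
\begin{enumerate}
\item[(a)] It is non-redundant if and only if $D(A)\ne0$ whenever $|A|=n-1$.
\item[(b)] If it is non-redundant, then $\sigma$ is feasible if and only if $D(A_k)\ge0$ for all its prefixes. The parameters of the corresponding representation are determined successively by
\begin{equation}\label{params}
\lambda'_1\cdots\lambda'_{k-1}\mu'_k=D(A_{k-1}),\qquad \lambda'_k+\mu'_k=r_{\sigma(k)}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
This is a reformulation of known ideas. Products of the matrices $Q+r_iI$ are the spectral polynomials of \cite{he2006}, derivatives at zero are used by \cite{he2008}, and uniqueness for a given ordering is Theorem 2 of \cite{rizk2019}. We include a proof because everything below rests on it.
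\end{remark}

\begin{proof}
(a) Put $\chi=P_{[n]}$. Since $\chi(Q)=0$, we have
\begin{equation}\label{laplace}
f^*(s)=\frac{1}{\chi(s)}\,L\!\left(\frac{\chi(s)-\chi(z)}{s-z}\right),
\end{equation}
where $L$ acts on the variable $z$. The numerator takes the value $D([n]\setminus\{i\})$ at $s=-r_i$, which proves (a).

(b) Suppose that $Q'$ is a representation with ordering $\sigma$. Multiplication by $Q'+r_{\sigma(k)}I$ sends the $k$th unit row vector to $\lambda'_k$ times the next one. As $Q'$ has the same functional $L$, this gives (\ref{params}) and hence the inequalities.

Conversely, assume the inequalities and put $\pi'_k=D(A_{k-1})/(r_{\sigma(1)}\cdots r_{\sigma(k)})$. These numbers are non-negative, and $\pi'_n>0$ by (a). The telescoping sum
\[
\sum_{k=1}^n\frac{P_{A_{k-1}}(z)}{r_{\sigma(1)}\cdots r_{\sigma(k)}}
=\frac1z\left(\prod_{i=1}^n\Big(1+\frac z{r_i}\Big)-1\right)
\]
does not depend on $\sigma$. Applying $L$ gives $\sum\pi'_k=\sum\pi_k=1$. Thus (\ref{recover}) defines a Coxian generator with ordering $\sigma$. By (\ref{exit}) and the calculation in the previous paragraph, its functional agrees with $L$ on $P_{A_0},\dots,P_{A_{n-1}}$, and so on all polynomials of degree below $n$. By (\ref{laplace}) it has the same distribution.
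\end{proof}

\begin{example}\label{ex2}
In Example \ref{ex1}, name each phase by its rate. Equation (\ref{params}) gives $D(\emptyset)=0.5$, $D(\{7\})=2.6$, $D(\{7,5\})=8.97$ and $D(\{7,5,3\})=80.73$, and (\ref{exchange}) gives the other values. The only negative ones are $D(\{1\})=-0.4$, $D(\{7,1\})=-1.43$ and $D(\{5,1\})=-0.63$. In particular $D(\{3,1\})=0.17$ is positive. There are $14$ representations.
\end{example}

\begin{corollary}\label{swap}
Let $Q$ be non-redundant. Interchanging $r_k$ and $r_{k+1}$ is feasible if and only if
\begin{equation}\label{test}
\lambda_k\mu_{k+1}\ge(r_k-r_{k+1})\mu_k .
\end{equation}
The new generator has $\lambda'_k=r_{k+1}-\mu_k$ and $\lambda'_{k+1}=\lambda_k\lambda_{k+1}/\lambda'_k$, and the other phases are unchanged. Moreover, $N(Q)=1$ if and only if (\ref{test}) fails at every $k$ with $r_k\ne r_{k+1}$.
\end{corollary}

\begin{proof}
Only the prefix of size $k$ changes. By (\ref{exchange}) and (\ref{params}), its new value is $\lambda_1\cdots\lambda_{k-1}\{\lambda_k\mu_{k+1}-(r_k-r_{k+1})\mu_k\}$. This gives (\ref{test}). Solving (\ref{params}) gives $\mu'_k=\mu_k$ and $\lambda'_k\lambda'_{k+1}=\lambda_k\lambda_{k+1}$, so the later parameters are unchanged.

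Condition (\ref{test}) always holds when $r_k<r_{k+1}$. Hence every representation can be sorted, through feasible interchanges, into the \emph{ordered} representation with non-increasing rates, as in \cite{cumani1982}. Any two representations are therefore connected by feasible interchanges, and the last assertion follows.
\end{proof}

\begin{example}
The 4-CPH model with rates $(1,0.447,0.446,0.151)$ and superdiagonal $(0.965,0.435,0.120)$ is reported in Example 6 of \cite{rizk2019} to have a unique representation. However, (\ref{test}) holds at $k=2$, since $0.435\times0.326\ge0.001\times0.012$. There is a second representation, with rates $(1,0.446,0.447,0.151)$ and superdiagonal $(0.965,0.434,0.12027\ldots)$. In both generators (\ref{test}) fails at $k=1$ and $k=3$, so there are exactly two.
\end{example}

Corollary \ref{swap} allows us to apply the reverse search of \cite{avis1996}.

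\begin{algo}\label{list}
The input is a non-redundant $n$-CPH generator.
\stage{Step 1.} Obtain the ordered representation by insertion sort, using Corollary \ref{swap}.
\stage{Step 2.} Output the current representation. Find all $k$ such that $r_k>r_{k+1}$, condition (\ref{test}) holds, and $(r_1,\dots,r_{k-1},r_{k+1})$ is non-increasing.
\stage{Step 3.} For each such $k$, apply Steps 2 and 3 to the representation obtained by interchanging $r_k$ and $r_{k+1}$.
\end{algo}

\begin{corollary}\label{upper}
Let $Q$ be a non-redundant $n$-CPH generator.
\begin{enumerate}
\item[(a)] Algorithm \ref{list} lists each representation once, using $O(nN(Q))$ arithmetic operations.
\item[(b)] Given a list of permitted LoS values for each phase, the representations that respect the lists can be counted with $O(n2^n)$ arithmetic operations.
\item[(c)] If the rates are distinct, the shortest stay can occupy phase $k$ if and only if it is feasible to put it there and to arrange the other rates in decreasing order.
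\end{enumerate}
\end{corollary}

\begin{proof}
(a) Define the parent of an unordered representation by making the interchange at the first $k$ with $r_k<r_{k+1}$. This organises the representations into a tree whose root is the ordered one. Step 2 finds exactly the children of the current representation, in one pass through its rates. The interchanges in Step 1 visit distinct representations, so there are fewer than $N(Q)$ of them.

(b) Each vector $pP_A(Q)$ is obtained from one for a smaller set in $O(n)$ operations, and this yields all the $D(A)$. We then use a recursion over subsets, in the manner of \cite{held1962}. Put $\nu(\emptyset)=1$, and put $\nu(A)=0$ if $D(A)<0$. Otherwise let $\nu(A)$ be the sum of $\nu(A\setminus\{i\})$ over the $i\in A$ whose LoS is permitted in phase $|A|$. Then $\nu([n])$ counts the permitted feasible permutations. Divide it by the factorials of the multiplicities of the rates.

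(c) Take a feasible permutation with the index $i$ of the largest rate in position $k$, and sort the rates on either side of it. If $k=1$ or $k=n$ we are done. Otherwise let $a$ and $b$ be the indices in positions $k-1$ and $k+1$, and let $A$ be the prefix of size $k-2$. If $r_a>r_b$ we are again done. If $r_a<r_b$, then (\ref{exchange}) gives $D(A\cup\{b\})\ge0$ and $D(A\cup\{i\})\ge0$, and then $D(A\cup\{i,b\})\ge D(A\cup\{i,a\})\ge0$. So we may exchange $a$ and $b$ and sort again. The process ends, because each exchange increases the sum of the first $k-1$ rates.
\end{proof}

\section{Construction of hard instances}

Our constructions specify the functional $L$ first and recover the Coxian parameters afterwards. A \emph{scheme} of size $n$ consists of non-negative integers $x_1,\dots,x_n$, called nodes, and a linear functional $L$ on polynomials of degree below $n$, given by rational numbers $m_j=L(z^j)$. The nodes need not be distinct. For a proper subset $A$ of $[n]$ we now write $P_A(z)=\prod_{i\in A}(z+x_i)$ and $D(A)=L(P_A)$. A permutation of $[n]$ is \emph{admissible} if $D\ge0$ on all its prefixes.

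The next theorem turns a scheme into a Coxian distribution. It also raises the number of admissible permutations to any desired power.

\begin{theorem}\label{realise}
Given a scheme of size $n$, one admissible permutation and an integer $K\ge1$, one can construct a non-redundant $Kn$-CPH distribution with rational parameters, distinct rates and positive absorbing rates, in time polynomial in $K$ and the input length. Its rates can be labelled $\rho_{i,g}$, for $i\in[n]$ and $g\in[K]$, so that:
\begin{enumerate}
\item[(a)] $\rho_{i,g}<\rho_{j,g}$ whenever $x_i<x_j$;
\item[(b)] an ordering is feasible if and only if it lists the blocks $g=1,\dots,K$ one after another, each according to an admissible permutation.
\end{enumerate}
\end{theorem}

\begin{proof}
We modify the scheme three times and then read off the distribution.

\stage{Removing zeros.} Scale $L$ so that the $m_j$ are integers, and put $\Gamma=1+\prod_i(1+x_i)$. Replace $L(P)$ by $\Gamma L(P)+P(1)$. Since $0<P_A(1)<\Gamma$, each $D(A)$ becomes a non-zero integer, which is positive exactly when the old value was non-negative.

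\stage{Separating the nodes.} Replace $x_i$ by $x_i+i/C$. The new value of $D(A)$ is a polynomial in $1/C$ whose constant term is the old value. The absolute values of its coefficients sum to at most $\max_j|m_j|\prod_i(1+x_i+i)$. Take for $C$ the next integer above this bound. Then no sign changes. Also $C>n$, so the nodes become distinct and strict inequalities between them are preserved. Now multiply the nodes by $C$ and replace $m_j$ by $C^jm_j$, which multiplies $D(A)$ by $C^{|A|}$. We may thus assume that the $x_i$ are distinct positive integers and that no $D(A)$ vanishes.

\stage{Forming the blocks.} By Lagrange interpolation, $L(P)=\sum_i c_iP(-x_i)$ for $\deg P<n$. After scaling $L$, the $c_i$ are integers. Put $c=\sum|c_i|$ and $X=\max x_i$, and let
\[
B=1+c(X+K)^{Kn},\qquad \Lambda=1+Kc(X+KB)^{Kn}.
\]
Define distinct nodes $\rho_{i,g}=x_i+(K-g)B$ and the functionals
\[
L_g(P)=\sum_i c_iP(-\rho_{i,g}),\qquad L^*=\sum_{g=1}^K\Lambda^{K-g}L_g .
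\]
Let $A$ be a proper subset of $[n]\times[K]$, with slices $A^1,\dots,A^K\subseteq[n]$, and let $g$ be the first index with $A^g\ne[n]$. Then $L_h(P_A)=0$ for $h<g$, and
\[
L_g(P_A)=\sum_i c_i\prod_{j\in A^g}(x_j-x_i)\prod_{h\ne g}\,\prod_{j\in A^h}\big(x_j-x_i+(g-h)B\big).
\]
As a polynomial in $B$, this has integer coefficients whose absolute values sum to less than the chosen $B$. It therefore has the sign of its leading coefficient, which is $D(A^g)\prod_{h\ne g}(g-h)^{|A^h|}\ne0$. Every $L_h(P_A)$ is an integer of absolute value below $\Lambda/K$, so the term with index $g$ determines the sign of $L^*(P_A)$. Thus
\begin{equation}\label{sign}
\operatorname{sign}L^*(P_A)=(-1)^{\sum_{h>g}|A^h|}\operatorname{sign}D(A^g).
\end{equation}
Suppose that an ordering enters some block before all the earlier blocks are complete. By (\ref{sign}), the prefixes just before and just after the first such entry have opposite signs, so the ordering is not admissible for $L^*$. For every other ordering, (\ref{sign}) says that it is admissible exactly when each block is.

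\stage{Recovering the distribution.} Order each block by the given admissible permutation. Let $r_1,\dots,r_{Kn}$ be the resulting sequence of nodes and $A_k$ its prefixes. Normalise the positive numbers $L^*(P_{A_{k-1}})/(r_1\cdots r_k)$ to sum to one, and apply (\ref{recover}). The resulting Coxian model has positive absorbing rates. Its functional is a positive multiple of $L^*$ on the basis $P_{A_0},\dots,P_{A_{Kn-1}}$, and hence on all polynomials of degree below $Kn$. By (\ref{sign}) and Theorem \ref{criterion}, it is non-redundant and has the stated feasible orderings. All the numbers used have polynomially many digits.
\end{proof}

We first apply this with $K=1$. The result should be compared with Corollary \ref{upper}(b) and (c).

\begin{theorem}\label{exact}
Consider non-redundant $n$-CPH distributions with rational parameters, distinct rates and positive absorbing rates.
\begin{enumerate}
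\item[(a)] Given $Q$ and $k$, it is NP-complete to decide whether some representation has its longest stay in phase $k$.
\item[(b)] Computing $N(Q)$ is \#P-complete.
\item[(c)] Under ETH, neither problem can be solved in time $2^{o(n)}$ times a polynomial in the input length.
\end{enumerate}
\end{theorem}

\begin{proof}
Membership of NP and \#P follows from Theorem \ref{criterion}.

Let $w_1,\dots,w_{n-1}$ and $\tau$ be non-negative integers, and let $1\le k\le n-2$. Write $N_=(\tau)$ and $N_\ge(\tau)$ for the numbers of $k$-subsets $A$ of $[n-1]$ whose weight $w(A)=\sum_{i\in A}w_i$ is equal to $\tau$ and at least $\tau$, respectively. We assume that the $k$ largest weights sum to at least $\tau$, since otherwise both numbers are zero.

Put $S=\sum w_i$, $W=S^2+1$ and $T=kW+\tau$. Take the nodes $x_i=W+w_i$ for $i<n$, and $x_n=0$. Set $m_j=0$ for $j<k-1$, and
\[
m_{k-1}=1,\qquad m_k=-T,\qquad m_{k+1}=\tfrac12\big(T^2+kW^2+2W\tau+W\big).
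\]
For $j>k+1$ set $m_j=\Gamma\max_{i<j}|m_i|$, where $\Gamma=1+\prod_i(1+x_i)$. Then $D(A)\in\{0,1\}$ for $|A|<k$. Also $D(A)>0$ for $|A|>k+1$, because $P_A$ is monic and its non-negative coefficients sum to less than $\Gamma$. Only the prefixes of sizes $k$ and $k+1$ can matter.

Let $|A|=k$, and let $e_1,e_2$ be the first two elementary symmetric functions of its nodes. We have $D(A)=e_1-T$. If $n\in A$ this is negative, since $e_1\le(k-1)W+S<T$. If $n\notin A$ it equals the integer $\delta=w(A)-\tau$.

Now suppose that $n\notin A$ and $\delta\ge0$, and put $V=\sum_{j\in A}w_j^2$. We have $e_1=T+\delta$ and $2e_2=e_1^2-kW^2-2W(\tau+\delta)-V$. For $i\notin A$ it follows that
\[
D(A\cup\{i\})=e_2-Te_1+m_{k+1}+x_i\delta
=\frac{W-V+\delta^2}{2}+(x_i-W)\delta .
\]
Both $V$ and $\delta^2$ are less than $W$. This value is therefore positive if $i\ne n$ or $\delta=0$, and negative if $i=n$ and $\delta\ge1$.

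Hence a permutation is admissible exactly when its first $k$ indices form a subset of $[n-1]$ of weight at least $\tau$, and that weight equals $\tau$ in case the next index is $n$. One such permutation starts with the $k$ largest weights and ends with $n$. Apply Theorem \ref{realise} with $K=1$. The index $n$ receives the smallest rate, and so the longest stay. It can occupy phase $k+1$ if and only if $N_=(\tau)>0$. Moreover,
\begin{equation}\label{count}
N(Q)=k!\,(n-1-k)!\,\big\{(n-1-k)N_\ge(\tau)+N_=(\tau)\big\}.
\end{equation}

For (a), take a Subset Sum instance with $m$ numbers, append $m+1$ zeros, and let $k=m$.

For (b), let $\tau\ge1$ and use the weights $2w_i$ with the target $2\tau-1$. The last term in (\ref{count}) then vanishes, so $N(Q)$ determines $N_\ge(\tau)$ for the original weights. Next use $N_=(\tau)=N_\ge(\tau)-N_\ge(\tau+1)$ and sum over $k$, checking the empty and full sets directly. This counts the solutions of Subset Sum.

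Starting from a formula with $v$ variables and $c$ clauses, both reductions run in polynomial time and have $n=O(v+c)$. This proves (c).
\end{proof}

We now come to the main result.

\begin{theorem}\label{approx}
Consider non-redundant $n$-CPH distributions with rational parameters, distinct rates and positive absorbing rates.
\begin{enumerate}
\item[(a)] For every fixed $\varepsilon>0$, it is NP-hard to approximate $N(Q)$ within a factor $2^{n^{1-\varepsilon}}$.
\item[(b)] Unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial-time algorithm outputs, for every such $Q$, a representation whose law is within total variation distance $1-1/n$ of the uniform law.
\end{enumerate}
\end{theorem}

\begin{remark}
Equation (\ref{count}) gives no such gap, since the Subset Sum solutions contribute only its smaller term. More generally, one cannot make every representation encode a solution, because the ordered representation always exists and is easy to find. We shall instead make almost all representations encode a solution when there is one. The standard device of taking powers to enlarge a gap \citep[cf.][]{jerrum1986} is then available through Theorem \ref{realise}.
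\end{remark}

\begin{proof}
Let $\Phi$ be a 3-CNF formula with $v\ge1$ variables and clauses $C_1,\dots,C_c$, where $c\ge1$. Number the literals so that $2i-1$ and $2i$ are the $i$th variable and its negation. Put
\begin{gather*}
s=2v+1,\quad t=20s^2,\quad \Delta=2vt,\quad T=32s^2t^2,\quad H=sT,\quad M=2H,\\
W=H+t,\quad Z=(c+v)(W+2),\quad G=MZ,\quad J=5G-1,\quad R=2^{M+1}.
\end{gather*}
The scheme has size $n_0=M+J$, which is polynomial in $v+c$. It has $J$ \emph{slow} indices, with node $0$, and $M$ \emph{fast} indices. The fast indices form $s$ classes $j=0,\dots,2v$, each of size $2T$, and those in class $j$ have node $R^{2j}$.

The plan is as follows. An admissible permutation must place fast indices early. About half of them suffice if they encode a satisfying assignment, and otherwise over $t$ more are needed. Each additional early index at least halves the number of available permutations.

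\stage{Encoding an assignment.} If a set $A$ of fast indices has $T+\xi_j$ members in class $j$, define
\[
u_A(y)=\sum_{j=0}^{2v}\xi_j\,(y-j)_+,\qquad\text{where } a_+=\max(a,0).
\]
This function takes integer values at integers, is linear between consecutive integers, and does not decrease when $A$ is enlarged. For $y\in\{0,\frac12,1,\dots,2v\}$ define the rational linear functional
\[
E_y(P)=R^{-2T\sum_j(y-j)_+}\,P(R^{2y}).
\]
In particular $E_0(P)=P(1)$. Each factor $R^{2y}+R^{2j}$ lies between $R^{2\max(y,j)}$ and twice that number, and $P_A$ has at most $M$ factors. Since $2^M<R$, for every integer $g\ge0$ we have
\begin{equation}\label{tropical}
R^{2(u_A(y)+gy)-1}<\frac{E_y(z^gP_A)}{E_0(z^gP_A)}<R^{2(u_A(y)+gy)+1}.
\end{equation}
We introduce one test for each clause and one for each variable:
\begin{align*}
\phi_h&=\sum_{\ell\in C_h}E_\ell-R^{2\Delta+2}E_0 &&(1\le h\le c),\\
\phi_{c+i}&=R^{2\Delta+1}E_0-E_{2i-1/2} &&(1\le i\le v).
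\end{align*}
From (\ref{tropical}) with $g=0$, and from $R>3$, we obtain
\begin{align}
\phi_h(P_A)\ge0&\implies u_A(\ell)\ge\Delta+1\text{ for some }\ell\in C_h\qquad(h\le c),\label{clause}\\
\phi_{c+i}(P_A)\ge0&\implies \tfrac12\big(u_A(2i-1)+u_A(2i)\big)<\Delta+1.\label{variable}
\end{align}

\stage{Sets which pass the tests.} Suppose that $\Phi$ is satisfiable, and fix a satisfying assignment. Put $u(\ell)=\Delta+2$ for true literals and $u(\ell)=-(\Delta+2)$ for false ones. Put also $u(-1)=u(0)=0$ and $u(2v+1)=u(2v)$. Call $A$ \emph{good} if
\[
\xi_j=u(j+1)-2u(j)+u(j-1)\qquad(0\le j\le2v).
\]
These numbers sum to zero, so a good set has exactly $H$ members. It satisfies $u_A(\ell)=u(\ell)$ at each literal, and hence $u_A(2i-\frac12)=0$. If $0\le g\le t$, then $0\le gy\le\Delta$ for all the values of $y$ in use. By (\ref{tropical}), every good set therefore satisfies
\begin{equation}\label{robust}
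\phi_h(z^gP_A)>0\qquad(1\le h\le c+v,\ \ 0\le g\le t).
\end{equation}

Good sets are not too rare. We have $|\xi_j|\le4(\Delta+2)\le4st$, so that $\xi_j^2\le T/2$. For $\xi=|\xi_j|$,
\[
\binom{2T}{T+\xi}=\binom{2T}{T}\prod_{i=1}^{\xi}\Big(1-\frac{\xi}{T+i}\Big)
\ge\frac{4^T}{2T+1}\Big(1-\frac{\xi^2}{T}\Big)\ge\frac{4^T}{4T+2}.
\]
There are thus at least $2^M(4T+2)^{-s}$ good sets. Since $4T+2=51200s^6+2\le2^{10s}$ for $s\ge3$, they form a fraction at least $2^{-t/2}$ of the $H$-subsets of the fast indices.

\stage{Placing the tests in one functional.} For $1\le h\le c+v$ put $b_h=G-Z+(h-1)(W+2)$, and call the integer interval $[b_h,b_h+W]$ the $h$th \emph{window}. The windows lie in $[G-Z,G-1]$, and one integer separates each from the next. Set
\[
m_{b_h+i}=\phi_h(z^i)\qquad(0\le i\le W).
\]
Let $\omega$ be the largest absolute value of these numbers, and give every other $m_j$ the value $1+\omega\prod_i(1+x_i)$. The scheme is now defined, and it can be written down in polynomial time.

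Consider a prefix consisting of $j$ slow indices and a set $A$ of fast ones. Its polynomial is $z^jP_A$. The coefficients in degrees $j,\dots,j+|A|$ are positive integers with sum at most $\prod_i(1+x_i)$, and the others vanish. If one of these degrees lies outside the windows, its term outweighs all the negative terms. Consequently
\begin{equation}\label{window}
\begin{aligned}
L(z^jP_A)&=\phi_h(z^{j-b_h}P_A)&&\text{if $[j,j+|A|]$ lies in window $h$},\\
L(z^jP_A)&>0&&\text{if it lies in no single window}.
\end{aligned}
\end{equation}
Any permutation which lists all the fast indices first is admissible, since each of its prefixes has $j=0$ or $|A|=M>W$. So Theorem \ref{realise} applies, whether or not $\Phi$ is satisfiable.

\stage{Decoding.} The \emph{load} of a permutation is the number of fast indices that precede its $G$th slow index. We claim that an admissible permutation of load at most $W$ yields a satisfying assignment in polynomial time.

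Let $A^{(h)}$ be the set of fast indices preceding the $b_h$th slow index. These sets increase with $h$ and have at most $W$ members. By (\ref{window}), $\phi_h(P_{A^{(h)}})\ge0$ for every $h$. Select the literals $\ell$ with $u_{A^{(c)}}(\ell)\ge\Delta+1$. Since $A^{(h)}\subseteq A^{(c)}$ for $h\le c$, every clause contains a selected literal by (\ref{clause}). Since $A^{(c)}\subseteq A^{(c+i)}$, no two complementary literals are selected, by (\ref{variable}). This proves the claim.

\stage{Counting.} The $J$ slow indices cut a permutation into $5G$ gaps, possibly empty, of which $G$ precede the $G$th slow index. The number of all permutations of load $k$ is therefore
\[
U_k=M!\,J!\,\binom{G+k-1}{k}\binom{4G+M-k-1}{M-k}.
\]
For $H\le k<M$, using $M\le G$,
\[
\frac{U_{k+1}}{U_k}=\frac{M-k}{k+1}\cdot\frac{G+k}{4G+M-k-1}\le\frac12 .
\]
Hence at most $2^{-t}U_H$ permutations have load greater than $W=H+t$. Writing $N_0$ for the number of admissible permutations, we conclude that
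\begin{equation}\label{no}
N_0\le2^{-t}U_H\qquad\text{if $\Phi$ is unsatisfiable}.
\end{equation}

If $\Phi$ is satisfiable, consider the permutations which put a good set $A$ in the first $G-Z$ gaps and all other fast indices in the last $4G$ gaps. A prefix that falls under the first line of (\ref{window}) has $G-Z\le j<G$. Its set of fast indices is then exactly $A$, and $0\le j-b_h\le W-H=t$. By (\ref{robust}), all these permutations are admissible. Among the permutations in which a given $H$-set is the set of fast indices preceding the $G$th slow index, the fraction that confine it to the first $G-Z$ gaps is
\[
\binom{G-Z+H-1}{H}\Big/\binom{G+H-1}{H}=\prod_{i=0}^{H-1}\Big(1-\frac{Z}{G+i}\Big)\ge1-\frac{HZ}{G}=\frac12 .
\]
Together with the proportion of good sets, this gives
\begin{equation}\label{yes}
N_0\ge2^{-t/2-1}U_H\qquad\text{if $\Phi$ is satisfiable}.
\end{equation}
The bounds (\ref{no}) and (\ref{yes}) can be computed in polynomial time, and their ratio $2^{t/2-1}$ exceeds $8$.

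\stage{Conclusion.} For (a), apply Theorem \ref{realise} with $K=n_0^{\lceil1/\varepsilon\rceil}$. The distribution has order $n=Kn_0$ and exactly $N_0^K$ representations. Since $n^\varepsilon\ge n_0$, we have $2^{n^{1-\varepsilon}}\le2^K$. The satisfiable and unsatisfiable cases are separated by a factor of more than $8^K$, so an estimate within a factor $2^K$ distinguishes them.

For (b), take $K=n_0$, so that $n=K^2$, and suppose that $\Phi$ is satisfiable. The blocks of a uniformly chosen representation are independent uniform admissible permutations. By (\ref{yes}) and the bound on permutations of large load, the probability that every block has load greater than $W$ is at most $8^{-K}\le1/(2n)$. A sampler as in (b) therefore produces a block of load at most $W$, and hence a satisfying assignment, with probability at least $1/(2n)$. Repeating it $2n$ times and checking the assignments puts 3-SAT in RP.
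\end{proof}

\section{Discussion}

We have determined, for several tasks, how much of the cost of searching through the orderings of a non-redundant Coxian model can be avoided. Uniqueness can be checked from $n-1$ inequalities, and all the representations can be listed with a number of arithmetic operations proportional to the size of the list. Counting them, or selecting one by the positions of its LoS values, can be done with $O(n2^n)$ operations, and under ETH the exponential dependence is necessary. Unless $\mathrm{P}=\mathrm{NP}$, even a very rough count is out of reach in polynomial time.

Theorem \ref{approx}(b) also bears on randomised exploration. Feasible interchanges connect all the representations, so a lazy random walk which proposes a uniformly chosen interchange has the uniform law as its limit. Unless $\mathrm{NP}=\mathrm{RP}$, neither this walk nor any other efficiently simulated one approaches that law in polynomial time on all inputs.

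These are worst-case statements. The hard distributions have large order, and their parameters have a number of digits that grows polynomially with the size of the encoded instance. They present no obstacle for the small orders usual in length-of-stay studies, where Algorithm \ref{list} can be used directly. We have not determined whether the lower bounds persist when every parameter has $O(\log n)$ digits, or whether $N(Q)$ can be approximated in polynomial time within a factor $C^n$ for some constant $C$.

\end{document}
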